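\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[Bulk Universality for Random Quantum Marginals]{Bulk Universality for Random Quantum Marginals via Integration by Parts}
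\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random quantum marginal is a partial trace of a uniformly random Hermitian operator with prescribed spectrum. We prove that the rescaled eigenvalues of a single-particle marginal converge to the sine process at each fixed energy in the bulk, as the dimension $m$ of the marginal tends to infinity. For two distinguishable particles this holds for any dimension $n\ge2$ of the second particle, fixed or growing, provided that the standardized spectrum is bounded and has a limiting distribution with no atom of mass $1-n^{-2}$ or more. For $k\ge3$ bosons, or $3\le k\le m-3$ fermions, it holds for every nonconstant spectrum, including that of a pure state. For $k\ge4$ bosons, or $4\le k\le m-4$ fermions, we also obtain the Tracy--Widom law for the largest eigenvalue. The proofs use integration by parts on the unitary group and need no formula for the joint eigenvalue density.
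\end{abstract}

\maketitle

\section{Introduction}

An observer with access to only one part of a quantum system usually sees a statistical mixture, even when the system as a whole is in a definite state. The weights of this mixture record how the observed part is entangled with the rest, and they are the eigenvalues of a matrix. This paper is about how these eigenvalues are spaced when the state of the whole system is random.

Consider a Hermitian operator $H$ on $\bC^m\otimes\bC^n$. Its \textit{marginals} are the partial traces $\pi_1(H)$ and $\pi_2(H)$, which are characterized by
\[
\Tr\big(\pi_1(H)B\big)=\Tr\big(H(B\otimes I_n)\big),\qquad \Tr\big(\pi_2(H)B'\big)=\Tr\big(H(I_m\otimes B')\big)
\]
for all matrices $B,B'$. For $k$ bosons or fermions, $H$ acts instead on $\mathrm{Sym}^k\bC^m$ or $\wedge^k\bC^m$, and one traces out all particles but one. Klyachko \cite{Kly} determined which marginals can occur when the spectrum $\lambda$ of $H$ is prescribed. In the \textit{randomized quantum marginal problem} one takes
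\begin{equation}\label{eq:H}
H=U\diag(\lambda)U^\dagger,
\end{equation}
with $U$ a Haar-distributed unitary matrix, and asks for the law of the marginals.

There are several exact descriptions of this law. Christandl, Doran, Kousidis and Walter \cite{CDKW} gave an algorithm that computes the eigenvalue density, and Collins and McSwiggen \cite{CM} gave integral formulae for it; see also \cite{Zhang}. Matsumoto and McSwiggen \cite{MM} computed the mixed moments of the entries. For distinguishable particles they found the leading behavior of these moments as $m\to\infty$, with $n$ either fixed or proportional to $m$, and they pointed out an obstacle to doing the same for bosons and fermions. Among asymptotic results, the limiting eigenvalue distribution for fixed $n$ belongs to the theory of block-modified matrices \cite{ANV}, and a marginal that is very small compared with the whole system is close to a Gaussian matrix \cite{MeMe}.

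For a large Hermitian random matrix, a basic question is whether the eigenvalues, on the scale of their spacing, behave like those of the Gaussian unitary ensemble (GUE). For a \textit{pure} state of two distinguishable particles, the marginal is a Wishart matrix divided by its trace, and the answer is known \cite{LZ,Nech}. For a general spectrum, or for indistinguishable particles, no such description is available. To our knowledge the question has been open in these cases.

This paper answers it in the bulk of the spectrum. We prove convergence to the sine process, at a fixed energy and together with all correlation functions, in two settings.
\begin{itemize}
\item \textit{Distinguishable particles} (Theorem \ref{thm:dist}). Here $n\ge2$ is fixed or tends to infinity at any rate. We assume that the standardized spectrum is bounded and has a limiting distribution with no atom of mass $1-n^{-2}$ or more.
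\item \textit{Bosons and fermions} (Corollary \ref{cor:bf}). Here $k\ge3$, with $k\le m-3$ for fermions, and $k$ may depend on $m$. The spectrum is only assumed to be nonconstant. The conclusion is false for pure states of two fermions.
\end{itemize}
The second result is a case of Theorem \ref{thm:rep}, which treats general irreducible representations of $\SU(m)$. Under a stronger condition on the dimensions, that theorem also gives Tracy--Widom fluctuations at the edge. We do not treat the edge when $n$ is fixed.

The hardest case is that of small $n$, where the marginal is far from Gaussian. We show that every infinitesimal motion of the marginal is produced by a motion of $U$ of controlled size. Up to an exponentially small error, the marginal then has a density $e^{-V}$ with an \textit{upper} bound on the Hessian of $V$. By unitary invariance, this bound says that the force which $V$ exerts on an eigenvalue is, up to a Lipschitz term, a monotone function of its position. A monotone function is controlled by its local averages. A crude macroscopic estimate therefore determines the force on each individual eigenvalue, and this is enough to identify the microscopic limit.

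\begin{remark}
Our results and methods are related to earlier work in three areas.
\begin{itemize}
\item In \textbf{quantum statistical mechanics}, the eigenvalues of the marginal of a fermionic state are, up to a factor $k$, its natural occupation numbers. Giorgadze et al.\ \cite{Gior} gave numerical and semianalytic evidence that marginals of random pure fermionic states behave like classical random matrix ensembles.
\item Among \textbf{projections of orbital measures}, bulk universality is known for corners \cite{Met} and for the randomized Horn problem. The latter result, due to Che and Landon \cite{CL}, is the closest analogue of Theorem \ref{thm:dist}. It rests on local laws of the kind proved in \cite{BES} and on Dyson Brownian motion, neither of which is used here.
\item From the theory of \textbf{log-gases} we borrow the use of loop equations to bound moments of the resolvent \cite{BMP}, and the idea of conditioning on the points outside a window \cite{BEY,Buf}. Our last step is a theorem of Kuijlaars and Mi\~na-D\'iaz \cite{KMD}. We understand that Bourgade and Huang have announced a characterization of the universal point processes by their loop equations. We claim no priority for that principle, and we prove the case that we need.
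\end{itemize}
The lifting of vector fields in Lemma \ref{lem:force} is the basic construction of Malliavin calculus \cite{Nua}.
\end{remark}

\subsection{Organization of the paper}
In \S\ref{sec:dist} we state a criterion for convergence to the sine process (Theorem \ref{thm:crit}) and apply it to distinguishable particles (Theorem \ref{thm:dist}). In \S\ref{sec:bf} we apply it to bosons, fermions and other representations (Theorem \ref{thm:rep}); this also settles the case of Theorem \ref{thm:dist} in which $n$ is large. In \S\ref{sec:asymp}, which does not depend on either application, we prove the criterion.

\section{Distinguishable particles}\label{sec:dist}

\subsection{The local problem for two distinguishable particles}\label{subsec:problem}

Let $n=n(m)\ge2$ and $N=mn$. Define $H$ by \eqref{eq:H}, with $\lambda=\lambda^{(m)}\in\bR^N$, and set $X=\pi_1(H)$. An affine change of $\lambda$ changes $X$ affinely, so we assume that
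\[
\mu_m=\frac1N\sum_{j=1}^N\delta_{\lambda_j}
\]
has mean $0$ and variance $1$. In particular $\Tr X=0$.

The \textit{sine process} is the determinantal point process on $\bR$ with kernel $\sin\pi(x-y)/\pi(x-y)$. Consider a sequence of random $m\times m$ Hermitian matrices with eigenvalues $x_1,\dots,x_m$. We say that it has \textit{sine statistics at $E$ with density $\rho$} if, for every deterministic sequence $E_m\to E$, the point process
\begin{equation}\label{eq:Pm}
\cP_m=\sum_{i=1}^m\delta_{p_i},\qquad p_i=m\rho\,(x_i-E_m),
\end{equation}
converges in distribution to the sine process, and $\cP_m(I)$ is bounded in $L^q$ for every bounded interval $I$ and every $q<\infty$. This implies that for every $f\in C_c(\bR^d)$,
\[
\bE\sum_{i_1,\dots,i_d\text{ distinct}}f(p_{i_1},\dots,p_{i_d})\longrightarrow\int_{\bR^d}f(y)\det\left[\frac{\sin\pi(y_j-y_l)}{\pi(y_j-y_l)}\right]_{j,l=1}^d dy .
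\]
Our aim is to show that $X$ has sine statistics.

\subsection{Notation}

We write $\tr$ for the normalized trace, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Let $\fh$ be the space of traceless Hermitian $m\times m$ matrices, with inner product $\langle B,B'\rangle=\Tr BB'$ and an orthonormal basis $(B_a)$. For an operator $S$ on $\fh$, the norm $\|S\|$ refers to this Euclidean structure, while $\|S\|_\infty=\sup_{\|B\|\le1}\|SB\|$.

For $z$ in the upper half-plane $\bC^+$, set
\[
G(z)=(X-z)^{-1},\qquad s(z)=\tr G(z),\qquad T(z)=\frac1m\sum_{i=1}^m\frac1{|x_i-z|}.
\]
The Stieltjes transform of a measure $\nu$ is $s_\nu(z)=\int(x-z)^{-1}d\nu(x)$.

The letters $c,C$ denote positive constants independent of $m$, and $L$ denotes a quantity of the form $C(\log m)^C$. All three may change from line to line. A nonnegative random variable is \textit{negligible} if its expectation is $O(m^{-D})$ for every $D$, uniformly in any auxiliary parameters. We write $\cN$ for any such variable. An event has \textit{overwhelming probability} if the indicator of its complement is negligible.

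\subsection{Background on integration by parts}\label{subsec:ibp}

For a Hermitian $N\times N$ matrix $K$ and a function $f$ on $\U(N)$, put $\partial_Kf(U)=\frac{d}{dt}f(e^{\ii tK}U)|_{t=0}$. Then $\partial_KH=\ii[K,H]$ and $\bE\,\partial_Kf=0$. Let $(K_j)$ be an orthonormal basis of the Hermitian $N\times N$ matrices, and let $\Delta=\sum_j\partial_{K_j}^2$. Since $\sum_jK_jYK_j=(\Tr Y)I$ for every matrix $Y$,
\begin{equation}\label{eq:laplace}
\Delta H=-2NH\qquad\text{when }\Tr H=0 .
\end{equation}
We also use concentration of measure \cite[Theorem 5.17]{Meckes}: if $|\partial_Kf|\le\|K\|_2$ for all $K$, then
\begin{equation}\label{eq:conc}
\bP\big(|f-\bE f|>t\big)\le Ce^{-cNt^2}.
\end{equation}

Let $X$ be any compactly supported random element of $\fh$. A \textit{Stein pair} for $X$ consists of an integrable random matrix $\xi\in\fh$ and an integrable random operator $\tau$ on $\fh$, defined on the same probability space, such that
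\begin{equation}\label{eq:stein}
m\,\bE\langle\xi,F(X)\rangle=\bE\Tr_\fh\big(\tau\,DF(X)\big)\qquad\text{for all smooth }F:\fh\to\fh .
\end{equation}
The traceless GUE, with density proportional to $e^{-m\Tr X^2/2}$, satisfies this identity with $\xi=X$ and $\tau=1$. When $\xi=X$, the operator $\tau$ is usually called a Stein kernel \cite{LNP}. The following criterion is proved in \S\ref{sec:asymp}.

\begin{thm}\label{thm:crit}
For each $m$, let $X\in\fh$ have a Stein pair $(\xi,\tau)$. Fix $E\in\bR$, $r>0$ and $\sigma\in\bC^+$, and set
\[
\cD=\{z:\ |\re z-E|\le r,\ 1/m\le\im z\le r\}.
\]
Let $a_m,b_m$ be deterministic holomorphic functions on $\{|z-E|<2r\}$ that converge uniformly to bounded functions $a,b$ with $a(E)=-2\re\sigma$ and $b(E)=|\sigma|^2$. Suppose that for some deterministic $\delta=o(\log^{-2}m)$ and all $z\in\cD$,
\begin{align}
\|\tau-1\|&\le\delta+\cN,\label{eq:H1}\\
\big|\tr(\xi G(z))-a_m(z)s(z)-b_m(z)\big|&\le\delta\,(1+T(z))+\cN.\label{eq:H2}
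\end{align}
Then $X$ has sine statistics at $E$ with density $\im\sigma/\pi$.
\end{thm}

\subsection{The universality theorem for two distinguishable particles}

Let $\mu$ be a compactly supported probability measure with mean $0$ and variance $1$. Write $\nu(\mu,n)$ for the law of $(y_1+\dots+y_{n^2})/n$, where the $y_j$ are freely independent with law $\mu$. Let $\nu(\mu,\infty)$ be the semicircle law on $[-2,2]$.

We call $E$ a \textit{bulk point} of a measure $\nu$ if $s_\nu(E+\ii\eta)$ converges to some $\sigma\in\bC^+$ as $\eta\downarrow0$. The density of $\nu$ at $E$ is then $\rho(E)=\im\sigma/\pi$.

\begin{thm}\label{thm:dist}
In the setting of \S\ref{subsec:problem}, suppose that the measures $\mu_m$ are supported in a fixed interval $[-M,M]$ and converge weakly to $\mu$, and that $n\to n_\infty\in\{2,3,\dots,\infty\}$. Assume that
\begin{equation}\label{eq:atom}
\mu(\{y\})<1-n_\infty^{-2}\qquad\text{for all }y\in\bR .
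\end{equation}
Then $\pi_1(H)$ has sine statistics, with density $\rho(E)$, at every bulk point $E$ of $\nu(\mu,n_\infty)$.
\end{thm}

Condition \eqref{eq:atom} is automatic if $n_\infty=\infty$. In general it implies that $\nu(\mu,n_\infty)$ is absolutely continuous \cite{BB}, so the bulk points carry all of its mass.

\subsection{Examples}

Suppose that half of the eigenvalues are $1$ and half are $-1$. Up to an affine change, $H$ is then the maximally mixed state on a random subspace of half the dimension. For fixed $n$, the limit is a rescaled Kesten--McKay law, with density
\[
\rho(E)=\frac{n^2\sqrt{4(1-n^{-2})-E^2}}{2\pi(n^2-E^2)} .
\]
Theorem \ref{thm:dist} gives sine statistics whenever $E^2<4(1-n^{-2})$. Thus tracing out a single qubit turns a spectrum with two distinct values into one with GUE spacings.

The threshold in \eqref{eq:atom} has a simple meaning. If $y$ has multiplicity greater than $(1-n^{-2})N$, then $H-y$ has rank less than $m/n$. Its partial trace has rank less than $m$, so $ny$ is a deterministic eigenvalue of $\pi_1(H)$. We do not study the remaining eigenvalues in that situation.

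\subsection{Proof of Theorem \ref{thm:dist}}

By passing to subsequences, we may assume that either $n\ge\log^4m$ for all $m$ or $n<\log^4m$ for all $m$. The first case follows from Theorem \ref{thm:rep}(a), as explained in \S\ref{subsec:further}. So we assume that $n<\log^4m$, and we absorb powers of $n$ into $L$. Throughout, $m$ is large.

Write $\hat B=B\otimes I_n$, and define a linear map $A$ from $\fh$ to the Hermitian $N\times N$ matrices by $AB=\ii[H,\hat B]$. Then
\begin{equation}\label{eq:A}
\partial_K\langle X,B\rangle=\Tr(K\,AB),
\end{equation}
so the differential of $U\mapsto X$ is $A^*$. Set $\Gamma=A^*A$. Explicitly,
\begin{equation}\label{eq:Gamma}
\Gamma B=\pi_1\big([H,[H,\hat B]]\big)=\pi_1(H^2)B+B\pi_1(H^2)-2\pi_1(H\hat BH).
\end{equation}
The first lemma bounds $\Gamma$ from below. It is the only step of the proof that uses \eqref{eq:atom}. The reduction to projections is a Cheeger argument, as for quantum expanders \cite{Has}.

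\begin{lem}\label{lem:gap}
There is a constant $\gamma>0$ such that $\Gamma>2\gamma$ with probability at least $1-e^{-m}$.
\end{lem}

\begin{proof}
Put $\theta_0=n_\infty^{-2}\le1/4$. There are $y_0\in\bR$, $0<t_0<t_1$ and $\theta>\theta_0$ such that, for large $m$,
\[
\theta\le\mu_m([y_0-t,y_0+t])\le1-\theta\qquad\text{for all }t\in[t_0,t_1].
\]
Indeed, if $\mu$ has an atom of mass greater than $\theta_0$, we take small intervals around it and use \eqref{eq:atom}. Otherwise the distribution function of $\mu$ has jumps of size at most $\theta_0<1-2\theta_0$. It therefore takes values in $(\theta_0,1-\theta_0)$ on some interval, and we take $y_0=-M-1$. Let $\Pi_t$ be the spectral projection of $H$ for $[y_0-t,y_0+t]$.

We use Szarek's entropy bounds \cite[Theorem 5.11]{AS}. For $J\le N/2$ and $0<\eps<1$, the set of rank $J$ projections on $\bC^N$ can be covered by $(C/\eps)^{2J(N-J)}$ Hilbert--Schmidt balls of radius $\eps\sqrt J$, and each such ball has invariant measure at most $(C\eps)^{2J(N-J)}$. Here $C$ is an absolute constant.

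Let $\Pi$ be a fixed projection of rank $N_1=N-N_2$, with $p=N_1/N\in[\theta,1-\theta]$. Let $Q$ be a uniformly random projection of rank $1\le J\le N/2$. We claim that
\begin{equation}\label{eq:smallball}
\bP\big(\|[\Pi,Q]\|_2\le\eps\sqrt J\big)\le(C\eps^{2\theta})^{J(N-J)} .
\end{equation}
The distance from $Q$ to its block-diagonal part with respect to $\Pi$ is $\|[\Pi,Q]\|_2$. A nearest rank $J$ projection to that part can be chosen block-diagonal. So on the event in \eqref{eq:smallball}, $Q$ is within $2\eps\sqrt J$ of a block-diagonal projection, whose blocks have some ranks $J_1+J_2=J$. These projections form a product of two Grassmannians, of complex codimension
\[
J_1(N_2-J_2)+J_2(N_1-J_1)=J(N-J)\big[x(1-y)+y(1-x)\big],
\]
where $x=J_1/J$ and $y=(N_1-J_1)/(N-J)$. The number $p$ lies between $x$ and $y$. The bracket is symmetric and affine in each variable, and its values at the corners of $[0,p]\times[p,1]$ are $p$, $1$, $2p(1-p)$ and $1-p$. It is therefore at least $\theta$. Covering the two smaller Grassmannians, bounding the measure of each resulting ball of radius $3\eps\sqrt J$, and summing over $J_1$ gives \eqref{eq:smallball}.

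If $P$ is a fixed projection of rank $j\le m/2$ on $\bC^m$, then $U^\dagger\hat PU$ is a uniformly random projection of rank $J=jn$. Apply \eqref{eq:smallball} to each of the at most $N$ distinct projections $U^\dagger\Pi_tU$, and to each $P$ in a net of radius $\eps\sqrt j/2$. The net has at most $(C/\eps)^{2J(N-J)/n^2}$ elements. The total probability of failure is at most
\[
N\sum_{1\le j\le m/2}\big(C\eps^{2(\theta-n^{-2})}\big)^{n^2j(m-j)},
\]
which is less than $e^{-m}$ if $\eps$ is a small enough constant. Outside this event, $\|[\Pi_t,\hat P]\|_2^2\ge\eps^2jn/4$ for all $t\in[t_0,t_1]$ and all $P$ of rank $j\le m/2$. Computing in an eigenbasis of $H$, we find
\[
\int_{t_0}^{t_1}\|[\Pi_t,\hat P]\|_2^2\,dt\le\sum_{l,l'}|\hat P_{ll'}|^2|\lambda_l-\lambda_{l'}|\le\|\hat P\|_2\,\|[H,\hat P]\|_2 .
\]
Hence
\begin{equation}\label{eq:expansion}
\|[H,\hat P]\|_2^2\ge cn\operatorname{rank}P\qquad\text{whenever }\operatorname{rank}P\le m/2 .
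\end{equation}

Now write $B\in\fh$ as $\sum_i\beta_iP_i$, with mutually orthogonal projections $P_i$ of rank one, and put $W_{ij}=\|\hat P_iH\hat P_j\|_2^2$. Then $\langle B,\Gamma B\rangle=\sum_{i,j}W_{ij}(\beta_i-\beta_j)^2$ and $\sum_jW_{ij}\le nM^2$. Let $\beta_*$ be a median of the $\beta_i$, and let $u_i$ be either $(\beta_i-\beta_*)_+$ or $(\beta_*-\beta_i)_+$. Integrating \eqref{eq:expansion} over the level sets of $u^2$ gives
\[
cn\sum_iu_i^2\le\sum_{i,j}W_{ij}|u_i^2-u_j^2|\le\langle B,\Gamma B\rangle^{1/2}\Big(4nM^2\sum_iu_i^2\Big)^{1/2}.
\]
Since $\sum_i(\beta_i-\beta_*)^2\ge\|B\|_2^2$, the two choices of $u$ together prove the lemma.
\end{proof}

The second lemma is a macroscopic law with a polynomial rate. Let $\nu_m=\nu(\mu_m,n)$, and let $\mu_X$ be the empirical eigenvalue distribution of $X$.

\begin{lem}\label{lem:global}
\begin{enumerate}
\item[(a)] There is a constant $c_0\in(0,1/12]$ such that, with $\ell=m^{-c_0}$ and with overwhelming probability,
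\[
\Big|\int f\,d\mu_X-\int f\,d\nu_m\Big|\le\ell^4\|f\|_{C^1}\qquad\text{for all }f\in C^1(\bR).
\]
\item[(b)] Let $E$ be a bulk point of $\nu(\mu,n_\infty)$, with boundary value $\sigma$. For some $r>0$, the functions $s_{\nu_m}$ extend holomorphically from $\bC^+$ to $\{|z-E|<5r\}$. There they have imaginary part at least $c$, and they converge uniformly to a bounded function with value $\sigma$ at $E$.
\end{enumerate}
\end{lem}

\begin{proof}
The subordination relation for free convolution powers \cite{BB} reads
\begin{equation}\label{eq:subord}
s_{\nu_m}(z)=n\,s_{\mu_m}(\omega),\qquad\omega=\frac zn-\frac{n-n^{-1}}{s_{\nu_m}(z)} .
\end{equation}
We rewrite it as in \cite{BN}. There is a probability measure $\mu_m^\circ$ on $[-M,M]$ with $-1/s_{\mu_m}(\omega)=\omega+s_{\mu_m^\circ}(\omega)$. In terms of $g_m(z)=-1/s_{\nu_m}(z)-z$, relation \eqref{eq:subord} becomes
\begin{equation}\label{eq:pastur}
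g_m=F_m(z+\alpha_mg_m),\qquad F_m(w)=\int\frac{d\mu_m^\circ(y)}{y/n-w},\qquad\alpha_m=1-n^{-2}.
\end{equation}
This is the equation of a free convolution with a semicircle law. For each $z\in\bC^+$ it has a unique solution in $\bC^+$, and the solution is the Stieltjes transform of a probability measure \cite{Biane}.

(a) Let $z=x+\ii\eta$ with $|x|\le nM+1$ and $0<\eta\le1$. Put $s_*=\bE s(z)$, and define $\omega$ as in \eqref{eq:subord}, with $s_*$ in place of $s_{\nu_m}(z)$. Then $\im\omega\ge\eta$, $|s_*|\ge\eta/L$, $|\omega|\le L/\eta$ and $|s_{\mu_m}(\omega)|\ge\eta^3/L$. Set $G_H=(H-\omega)^{-1}$ and $u=\tr(G_H\hat G)$.

We expand the identity $\sum_j\bE\,\partial_{K_j}\Tr(K_jG_H\hat G)=0$. The derivatives of $G_H$ contribute $\ii N^2(u-s_{\mu_m}(\omega)s)$. By \eqref{eq:A}, the derivatives of $\hat G$ contribute $-\ii\sum_B\Tr([H,\hat B]G_H\hat G\hat B\hat G)$, where $B$ runs over an orthonormal basis of all Hermitian $m\times m$ matrices. Using $\sum_B\hat BY\hat B=I_m\otimes\pi_2(Y)$, we obtain
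\[
n\,\bE\big[u-s_{\mu_m}(\omega)s\big]=\bE\left[\tr\left(\frac{\pi_2(\hat GH)}m\cdot\frac{\pi_2(G_H\hat G)}m\right)-s(s+\omega u)\right].
\]
By invariance under $I_m\otimes\U(n)$, the two $n\times n$ matrices on the right have scalar expectations, equal to $(1+zs_*)/n$ and $\bE u$. Their entries, as well as $s$ and $u$, are $L\eta^{-3}$-Lipschitz functions of $U$. By \eqref{eq:conc}, we may factor the expectations at a cost of $L\eta^{-C}/m$. The coefficient of $\bE u$ then vanishes by the choice of $\omega$, leaving
\[
s_*\big(s_*-n\,s_{\mu_m}(\omega)\big)=O(L\eta^{-C}/m).
\]

Hence $g_*=-1/s_*-z$ satisfies $g_*=F_m(z+\alpha_mg_*)+\eps$ with $|\eps|\le L\eta^{-C}/m$. If $|\eps|\le\eta/2$, uniqueness in \eqref{eq:pastur} gives $g_*-\eps=g_m(z+\alpha_m\eps)$, and so $|s_*-s_{\nu_m}(z)|\le L\eta^{-C}/m$. Take $\eta=m^{-c}$ with $c$ small. By \eqref{eq:conc} and a grid in $x$, with overwhelming probability $|s(z)-s_{\nu_m}(z)|\le m^{-1/3}$ for all $|x|\le nM+1$.

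Both measures are supported in $[-nM,nM]$, so we may cut $f$ off outside $[-nM-1,nM+1]$. Convolving $f$ with the Poisson kernel of width $\eta$ changes it by $O(\eta\log(1/\eta)\|f\|_{C^1})$. For the convolved function, the difference of the two integrals is $\pi^{-1}\int f(x)\im(s-s_{\nu_m})(x+\ii\eta)\,dx$. This proves (a).

(b) The functions $F_m$ converge locally uniformly on $\bC^+$ to the Stieltjes transform $F$ of a probability measure $\vartheta$, and $\alpha_m\to\alpha\ge3/4$. The point $w_0=E+\alpha(-1/\sigma-E)$ lies in $\bC^+$ and satisfies $w_0-\alpha F(w_0)=E$. Taking imaginary parts gives $\alpha\int|y-w_0|^{-2}d\vartheta(y)=1$, so $\re\alpha F'(w_0)<1$.

The maps $w\mapsto w-\alpha_mF_m(w)$ therefore have holomorphic local inverses $w_m$ on a fixed disc about $E$. These take values near $w_0$ and converge uniformly. By uniqueness in \eqref{eq:pastur}, $F_m\circ w_m$ extends $g_m$. Then $-1/(z+F_m(w_m(z)))$ is the required extension on a smaller disc.
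\end{proof}

The third lemma contains the monotonicity described in the introduction.

\begin{lem}\label{lem:force}
There is a probability measure $\bP'\le(1+2e^{-m})\bP$ under which $X$ has simple spectrum and a Stein pair $(\xi,1)$, where $\xi$ is a function of $X$ that commutes with $X$. Let $v_i$ be the eigenvalue of $\xi$ on the eigenvector of $X$ with eigenvalue $x_i$. Under $\bP'$,
\begin{equation}\label{eq:mono}
\max_i|v_i|\le L+\cN,\qquad\max_{i\ne j}\frac{v_i-v_j}{x_i-x_j}\le L+\cN,
\end{equation}
and for each smooth $f$ with $\|f\|_{C^1}\le1$,
\begin{equation}\label{eq:xiconc}
\big|\tr(\xi f(X))-\bE'\tr(\xi f(X))\big|\le m^{-1/3}+\cN .
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: lifting.} We work on the open set $\Omega=\{\Gamma>\gamma/3\}\subset\U(N)$, where $U\mapsto X$ is a submersion. Formula \eqref{eq:Gamma} defines $\Gamma$ on all $m\times m$ matrices. By the Trotter formula, $e^{-t\Gamma}$ is positive and unital, so it contracts the operator norm of Hermitian matrices. On $\fh$ we also have $\|e^{-t\Gamma}\|_\infty\le\sqrt m\,e^{-t\gamma/3}$. Integrating the smaller of the two bounds over $t$ gives
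\begin{equation}\label{eq:inverse}
\|\Gamma^{-1}\|\le C,\qquad\|\Gamma^{-1}\|_\infty\le C\log m .
\end{equation}

For $B\in\fh$, consider the vector field $K_B=A\Gamma^{-1}B$, and write $D_B$ for the derivative along it. By \eqref{eq:A}, $D_BX=B$. Since $AB_a$ is the gradient of $\langle X,B_a\rangle$, equation \eqref{eq:laplace} gives $\dv K_B=-m\langle\Xi,B\rangle$, where
\begin{equation}\label{eq:Xi}
\Xi=\Gamma^{-1}\Big(2nX+\frac1m\sum_a(\partial_{AB_a}\Gamma)\,\Gamma^{-1}B_a\Big).
\end{equation}
Let a dot denote the derivative $\partial_K$. We claim that
\begin{equation}\label{eq:Xibounds}
\|\Xi\|\le L,\quad\|\dot\Xi\|\le L\|K\|,\quad\|K_B\|\le L\|B\|,\quad\|\dot K_B\|\le L\|K\|\|B\| .
\end{equation}
By \eqref{eq:Gamma}, both $\|\dot\Gamma\|$ and $\|\dot\Gamma\|_\infty$ are at most $L\|K\|$. By \eqref{eq:inverse}, the same holds for the derivative of $\Gamma^{-1}$. So only the sum in \eqref{eq:Xi} needs attention.

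We have $\partial_{AB_a}H=[H,[H,\hat B_a]]$. The sum and its derivative therefore consist of a bounded number of terms
\[
\pm\,\pi_1\Big(\sum_aY_1\hat B_aY_2\widehat{SB_a}Y_3\Big),
\]
and of similar terms with the two hatted factors exchanged. Here each $Y_j$ is a power of $H$ or the derivative of one, and $S$ is $\Gamma^{-1}$ or its derivative. For any unit vector $\psi\in\bC^N$,
\[
\sum_a\|\widehat{SB_a}\psi\|^2\le\|S\|^2\sum_a\|\hat B_a\psi\|^2\le m\|S\|^2 .
\]
By Cauchy--Schwarz, each term has norm at most $nm\|S\|\|Y_1\|\|Y_2\|\|Y_3\|$. This proves \eqref{eq:Xibounds}.

\textit{Step 2: a cutoff.} Fix a smooth $\phi:\bR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
\[
\chi=\phi(\Theta),\qquad\Theta=\Tr_\fh\exp\Big(-\frac{2\log m}\gamma(\Gamma-\gamma)\Big).
\]
Then $\chi=1$ on $\{\Gamma>2\gamma\}$, and $\chi$ is supported in $\{\Gamma\ge\gamma/2\}\subset\Omega$. Its derivatives vanish outside the compact set $\cZ$ on which the least eigenvalue of $\Gamma$ lies in $[\gamma/2,2\gamma]$. By Lemma \ref{lem:gap}, $\bP(\cZ)\le e^{-m}$. Duhamel's formula and H\"older's inequality give $|\dot\Theta|\le L\|\dot\Gamma\|\Theta$ and $|D_B^2\Theta|\le L(\|D_B\Gamma\|^2+\|D_B^2\Gamma\|)\Theta$. Hence
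\begin{equation}\label{eq:chibounds}
|\dot\chi|\le L\|K\|1_\cZ,\qquad|D_B\chi|\le L\|B\|1_\cZ,\qquad|D_B^2\chi|\le L\|B\|^21_\cZ .
\end{equation}
Define $d\bP'=\chi^2d\bP/\bE\chi^2$.

\textit{Step 3: the density.} For a bounded function $u$ with compact support in $\Omega$, let $X_*u$ be the density of the image of $u\,d\bP$ under $X$. It is defined pointwise by integration over the fibres. If $u$ is smooth then so is $X_*u$, and integration by parts gives
\[
\partial_B(X_*u)=X_*\big(D_Bu-m\langle\Xi,B\rangle u\big).
\]
Put $p=X_*(\chi^2)$ and $\omega_B=2D_B\chi-m\langle\Xi,B\rangle\chi$. Applying the last formula twice,
\begin{align}
\partial_Bp&=X_*(\chi\omega_B),\label{eq:dp}\\
\partial_B^2p&=X_*\big(\omega_B^2-m\chi^2\langle D_B\Xi,B\rangle-2(D_B\chi)^2+2\chi D_B^2\chi\big).\label{eq:ddp}
\end{align}
On $\{p>0\}$ let $V=-\log p$ and $\xi=\nabla V(X)/m$. Since $\nabla p$ vanishes wherever $p$ does, $(\xi,1)$ is a Stein pair under $\bP'$. The function $\chi$ is invariant under conjugation of $H$ by $\U(m)\otimes I_n$. So $V$ is unitarily invariant, and $\xi$ commutes with $X$.

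The variable $\cN_0=(X_*1_\cZ)(X)/p(X)$ satisfies $\bE'\cN_0\le2e^{-m}$. By \eqref{eq:dp} and \eqref{eq:chibounds},
\begin{equation}\label{eq:condexp}
\big\|\xi-\bE'[\Xi\mid X]\big\|\le L\cN_0 .
\end{equation}
This gives the first bound in \eqref{eq:mono}.

By Cauchy--Schwarz on each fibre, $(\partial_Bp)^2\le p\,X_*(\omega_B^2)$. The term $\omega_B^2$ in \eqref{eq:ddp} can therefore be discarded when we bound $\partial_B^2V=(\partial_Bp)^2/p^2-\partial_B^2p/p$ from above. Using \eqref{eq:Xibounds} and \eqref{eq:chibounds}, we get
\[
\partial_B^2V(X)\le mL+L\cN_0\qquad\text{simultaneously for all }B\text{ with }\|B\|_1\le2 .
\]
Take $B=\psi_i\psi_j^\dagger+\psi_j\psi_i^\dagger$, where $\psi_i,\psi_j$ are unit eigenvectors of $X$. Passing from $X$ to $X+tB$ moves only $x_i$ and $x_j$, by $\pm t^2/(x_i-x_j)+O(t^4)$. By unitary invariance,
\[
\partial_B^2V(X)=2m\,\frac{v_i-v_j}{x_i-x_j}.
\]
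This gives the second bound in \eqref{eq:mono}.

Finally, $\chi\tr(\Xi f(X))$ is an $L$-Lipschitz function on $\U(N)$, by \eqref{eq:Xibounds}, \eqref{eq:chibounds} and the inequality $\|\partial_Kf(X)\|_2\le\|f'\|_\infty\|\dot X\|_2$. By \eqref{eq:conc}, under $\bP'$ the variable $\tr(\Xi f(X))$ is within $m^{-2/5}+\cN$ of a constant. Conditioning on $X$ and using \eqref{eq:condexp} gives \eqref{eq:xiconc}.
\end{proof}

We can now finish the proof. Since $\cP_m$ has $m$ points and $\bP'$ is exponentially close to $\bP$ in total variation, it is enough to prove the theorem under $\bP'$. Let $\sigma_m(z)$ be the extension of $s_{\nu_m}$ in Lemma \ref{lem:global}(b), and set
\[
a_m(z)=-\sigma_m(z)-\overline{\sigma_m(\bar z)},\qquad b_m(z)=\sigma_m(z)\,\overline{\sigma_m(\bar z)} .
\]
These functions have the properties required in Theorem \ref{thm:crit}, and $\sigma_m^2+a_m\sigma_m+b_m=0$. Condition \eqref{eq:H1} is trivial, so it remains to check \eqref{eq:H2}.

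Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Applying \eqref{eq:stein} to the traceless part of $f(X)$ gives
\[
\bE'\tr(\xi f(X))=\bE'\iint f[x,y]\,d\mu_X(x)\,d\mu_X(y)-m^{-2}\,\bE'\tr f'(X).
\]
Combine this with \eqref{eq:xiconc} and Lemma \ref{lem:global}(a). For each smooth $f$, with overwhelming probability,
\begin{equation}\label{eq:average}
\frac1m\sum_iv_if(x_i)=\iint f[x,y]\,d\nu_m(x)\,d\nu_m(y)+O(\ell^4\|f\|_{C^2}).
\end{equation}
If $f$ is supported in $[E-4r,E+4r]$, the double integral equals $\int a_mf\,d\nu_m$.

Tile this interval, up to a remainder at one end, by windows of length $\ell$. For each window take a bump function $f\ge0$ supported in it, with $\int f\ge c\ell$ and $\|f\|_{C^2}\le C\ell^{-2}$. Put $w_i=v_i-a_m(x_i)$. With overwhelming probability, for all windows,
\[
\frac1m\sum_if(x_i)\ge c\ell,\qquad\frac1m\sum_iw_if(x_i)=O(\ell^2).
\]
So every window contains an eigenvalue with $w_j\le C\ell$ and an eigenvalue with $w_j\ge-C\ell$. By \eqref{eq:mono}, with overwhelming probability $w_i\le w_j+L(x_i-x_j)$ whenever $x_j<x_i$ lie in the interval. Comparing $x_i$ with an eigenvalue in the window to its left, and with one in the window to its right, we conclude that
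\begin{equation}\label{eq:pointwise}
|v_i-a_m(x_i)|\le L\ell\qquad\text{whenever }|x_i-E|\le3r .
\end{equation}

For $|z-E|\le2r$, it follows that
\begin{equation}\label{eq:decomp}
\tr(\xi G(z))=a_m(z)s(z)+h(z)+O(L\ell\,T(z)),
\end{equation}
where
\[
h(z)=\frac1m\sum_{|x_i-E|\le3r}\frac{a_m(x_i)-a_m(z)}{x_i-z}+\frac1m\sum_{|x_i-E|>3r}\frac{v_i-a_m(z)}{x_i-z}.
\]
The function $h$ is holomorphic on this disc, and $|h'|\le L$ with overwhelming probability.

Given $z\in\cD$, put $z'=z+\ii\ell$. By \eqref{eq:average} and Lemma \ref{lem:global}, with overwhelming probability,
\[
\tr(\xi G(z'))=-\sigma_m(z')^2+O(\ell),\qquad s(z')=\sigma_m(z')+O(\ell),\qquad T(z')\le L .
\]
Then \eqref{eq:decomp} gives $h(z')=b_m(z')+O(L\ell)$, and hence $h(z)=b_m(z)+O(L\ell)$. Inserting this in \eqref{eq:decomp} proves \eqref{eq:H2} with $\delta=L\ell$. The exceptional event contributes a negligible term, because $\|G(z)\|\le m$ and $\|\xi\|\le L+\cN$. Theorem \ref{thm:dist} now follows from Theorem \ref{thm:crit}. \qed

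\subsection{More than two distinguishable particles}

Let $H$ act on $\bC^{n_1}\otimes\dots\otimes\bC^{n_k}$, and take its marginal on any nonempty proper subset of the particles. Haar measure does not depend on how the factors are grouped. So Theorem \ref{thm:dist} applies under the same hypotheses, with $m$ the product of the retained dimensions and $n$ the product of the others.

\section{Bosons and fermions}\label{sec:bf}

\subsection{The marginal attached to a representation}

We treat both statistics at once. Let $\bC^N$ carry a unitary representation of $\SU(m)$ that is a direct sum of copies of one nontrivial irreducible representation. Write $B\mapsto\hat B$ for the corresponding representation of the complexified Lie algebra, so that $\hat B$ is traceless and Hermitian for $B\in\fh$. By Schur's lemma there is $\mathfrak c>0$ such that
\[
\sum_a\hat B_a^2=\mathfrak c\,I,\qquad\Tr\hat B^2=\frac{\mathfrak cN}{m^2-1}\|B\|_2^2 .
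\]
For $\mathrm{Sym}^k\bC^m$ and $\wedge^k\bC^m$, the operator $\hat B$ is the sum of the actions of $B$ on the $k$ particles. The constant $\mathfrak c$ equals $k(m+k)(m-1)/m$ and $k(m-k)(m+1)/m$ respectively.

Let $\lambda\in\bR^N$ be nonconstant, with mean $\bar\lambda$, and define $H$ by \eqref{eq:H}. The \textit{standardized marginal} is the matrix $X\in\fh$ given by
\begin{equation}\label{eq:Xrep}
\langle X,B\rangle=\kappa^{-1}\Tr(H\hat B),\qquad\kappa^2=\frac{m\,\mathfrak cN}{(m^2-1)(N^2-1)}\sum_j(\lambda_j-\bar\lambda)^2 .
\end{equation}
The traceless part of $H$ is isotropic in a space of dimension $N^2-1$. Hence $\bE\langle X,B\rangle^2=\|B\|_2^2/m$, as for the traceless GUE. For bosons and fermions, $X$ is $k/\kappa$ times the traceless part of the single-particle marginal.

The spectrum enters our estimates only through its stable rank
\[
R_\lambda=\frac{\sum_j(\lambda_j-\bar\lambda)^2}{\max_j(\lambda_j-\bar\lambda)^2}\ge1 .
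\]

\begin{thm}\label{thm:rep}
Let the representation and the nonconstant spectrum depend on $m$ in any way.
\begin{enumerate}
\item[(a)] If $NR_\lambda\ge m^2\log^7m$ for large $m$, then $X$ has sine statistics at every $E\in(-2,2)$, with density $\sqrt{4-E^2}/2\pi$.
\item[(b)] If $NR_\lambda/(m^{10/3}\log^2m)\to\infty$, then $m^{2/3}(\max_ix_i-2)$ converges in distribution to the GUE Tracy--Widom law.
\end{enumerate}
\end{thm}

Since $R_\lambda\ge1$, it is enough that $N\ge\binom m3$ in (a) and $N\ge\binom m4$ in (b). This gives the following.

\begin{cor}\label{cor:bf}
Consider $k=k(m)\ge3$ bosons, or $3\le k\le m-3$ fermions. For every sequence of nonconstant spectra, the standardized single-particle marginal has sine statistics at every $E\in(-2,2)$. For $k\ge4$ bosons, or $4\le k\le m-4$ fermions, its largest eigenvalue has Tracy--Widom fluctuations.
\end{cor}

\subsubsection{A simple example}
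Take a uniformly random pure state, so that $\lambda=(1,0,\dots,0)$. Its natural occupation numbers are $k/m+\kappa x_i$, where
\[
\kappa^2=\frac{k(m\pm k)}{(m\pm1)(N+1)},
\]
with the upper signs for bosons and the lower signs for fermions. For $k=m/2$ fermions, $\kappa$ is exponentially small in $m$. Corollary \ref{cor:bf} describes the occupation numbers on the still smaller scale $\kappa/m$.

\subsection{Proof of Theorem \ref{thm:rep}}

We may assume that $\bar\lambda=0$. As before, put $AB=\ii[H,\hat B]$ and $\Gamma=A^*A$. The gradient of $\langle X,B\rangle$ is $AB/\kappa$, and $\Delta X=-2NX$ by \eqref{eq:laplace}. Integrating by parts on $\U(N)$ shows that $(X,\tau)$ is a Stein pair for $X$, where
\[
\tau=\frac{m}{2N\kappa^2}\,\Gamma .
\]
This is the usual Stein kernel of an eigenfunction \cite{LNP}. Taking $F$ linear in \eqref{eq:stein} gives $\bE\tau=1$. Set
\[
\eps=\frac{m\log m}{\sqrt{NR_\lambda}},\qquad q=\lceil\log^2m\rceil .
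\]

\begin{lem}\label{lem:tau}
If $\eps\le1$, then $(\bE\|\tau-1\|^{2q})^{1/2q}\le C\eps$.
\end{lem}

\begin{proof}
Let $B,B'\in\fh$. Differentiating $\langle B',\Gamma B\rangle=\Tr(AB'\cdot AB)$ gives
\[
\sum_j\langle B',(\partial_{K_j}\Gamma)B\rangle^2=\big\|\big[H,[\hat B',AB]+[\hat B,AB']\big]\big\|_2^2 .
\]
The Jacobi identity gives $[\hat B,AB']=[\hat B',AB]+A[B,B']$, where $A$ is extended complex linearly. So the right side is at most
\[
4\|H\|^2\Big(8\|[\hat B',AB]\|_2^2+2\|\Gamma\|\,\|[B,B']\|_2^2\Big).
\]
For every matrix $Y$ we have $\sum_a\|[\hat B_a,Y]\|_2^2\le4\mathfrak c\|Y\|_2^2$. Taking $Y=\hat B$ shows also that $\sum_a\|[B_a,B]\|_2^2\le4\mathfrak c\|B\|_2^2$. Summing over $B'=B_a$, we obtain the operator inequality
\[
\sum_j(\partial_{K_j}\Gamma)^2\le160\,\mathfrak c\,\|H\|^2\|\Gamma\| .
\]
Since $2N\kappa^2/m\ge2\mathfrak cR_\lambda\|H\|^2/m^2$, it follows that
\begin{equation}\label{eq:selfbound}
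\sum_j(\partial_{K_j}\tau)^2\le\frac{80\,m^2}{R_\lambda}\|\tau\| .
\end{equation}

We may take $U$ in $\SU(N)$, which has Ricci curvature $N/2$. The polynomial moment inequality of Huang and Tropp \cite[\S3]{HT} then states that every smooth function $f$ of $U$ with values in the Hermitian matrices satisfies
\[
\big(\bE\Tr(f-\bE f)^{2q}\big)^{1/2q}\le C\sqrt{\frac qN}\,\Big(\bE\Tr\Big(\sum_j(\partial_{K_j}f)^2\Big)^q\Big)^{1/2q}.
\]
Apply this to $\tau$, which acts on a space of dimension less than $m^2$. By \eqref{eq:selfbound}, the number $u=(\bE\|\tau-1\|^{2q})^{1/2q}$ satisfies $u\le C\eps\sqrt{1+u}$. Hence $u\le C\eps$.
\end{proof}

Under the hypothesis of (a) we have $\eps\le\log^{-5/2}m$. Lemma \ref{lem:tau} and Markov's inequality give $\|\tau-1\|\le C\eps+\cN$, which is \eqref{eq:H1}. Since $\tr(XG(z))=zs(z)+1$, condition \eqref{eq:H2} holds with $a_m(z)=z$ and $b_m(z)=1$. Theorem \ref{thm:crit}, with $\sigma=(-E+\ii\sqrt{4-E^2})/2$, proves (a).

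For (b) we couple $X$ with the GUE. Let $U_t$ be a stationary Brownian motion on $\U(N)$ with generator $\Delta/4N$. By It\^o's formula, on an enlarged probability space,
\[
dX_t=-\tfrac12X_t\,dt+m^{-1/2}\tau_t^{1/2}\,dZ_t,
\]
where $Z$ is a standard Brownian motion in $\fh$. Let $W_t$ solve the same equation with $\tau_t$ replaced by $1$, starting from an independent traceless GUE matrix. Then $W_t$ is a traceless GUE matrix for every $t$, and
\[
X_t-W_t=e^{-t/2}(X_0-W_0)+m^{-1/2}\int_0^te^{-(t-t')/2}(\tau_{t'}^{1/2}-1)\,dZ_{t'} .
\]
Choose $t$ so large that the first term has norm at most $\eps$ with probability $1-o(1)$, and call the second term $Y$.

For a unit vector $\psi$, the stochastic integral $\psi^\dagger Y\psi$ has quadratic variation at most $Q/m$, where
\[
Q=\int_0^te^{-(t-t')}\|\tau_{t'}-1\|^2dt',\qquad\bE Q\le C\eps^2 .
\]
The exponential martingale inequality, applied on a $1/4$-net of the unit sphere with at most $9^{2m}$ points, gives $\bP(\|Y\|>Cy,\ Q\le y^2)\le e^{-m}$ for every $y>0$. Hence $\|X_t-W_t\|/\eps$ is bounded in probability. Under the hypothesis of (b), $\eps=o(m^{-2/3})$. A traceless GUE matrix differs from a GUE matrix by a scalar of order $1/m$. So (b) follows from Weyl's inequality and \cite{TW}. \qed

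\subsection{Some further observations}\label{subsec:further}

Theorem \ref{thm:rep} applies to $\bC^m\otimes\bC^n$, which is a sum of $n$ copies of the defining representation. In the setting of Theorem \ref{thm:dist} we have $\kappa^2=N^2/(N^2-1)$ and $NR_\lambda\ge m^2n^2/M^2$. So part (a) proves Theorem \ref{thm:dist} when $n\ge\log^4m$, as was claimed above. Part (b) gives the Tracy--Widom law when $n/(m^{2/3}\log m)\to\infty$. This includes the regime of \cite{MM} in which $n$ is proportional to $m$.

Some condition on $NR_\lambda$ is needed. A pure state of two fermions is an antisymmetric matrix $Y$, and its marginal is proportional to $YY^\dagger$. Every nonzero eigenvalue then has even multiplicity, so the local limit cannot be the sine process. In this example $NR_\lambda$ is of order $m^2$, so the hypothesis of part (a) cannot be weakened by more than the logarithmic factor. For two bosons or two fermions, part (a) does apply once $R_\lambda\ge3\log^7m$.

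\section{Asymptotic analysis}\label{sec:asymp}

We now prove Theorem \ref{thm:crit}. We first bound the resolvent down to the scale of the eigenvalue spacing. We then pass to a limiting point process, which satisfies an exact identity, and show that this identity determines its conditional law in any window. We may assume that $\delta\ge m^{-1/2}$.

\subsection{Moment bounds}

Put $P(z)=s(z)^2+a_m(z)s(z)+b_m(z)$. Let $\Phi$ be a smooth function of finitely many smooth linear statistics of $x_1,\dots,x_m$. We write $\partial_i\Phi$ for its derivative in $x_i$, and $|\nabla\Phi|^2=\sum_i|\partial_i\Phi|^2$.

\begin{lem}\label{lem:loop}
If $|\Phi|+|\nabla\Phi|\le m^C$, then uniformly in $z\in\cD$,
\begin{equation}\label{eq:loop}
\Big|\bE\Big[P\Phi-\frac1{m^2}\sum_i\frac{\partial_i\Phi}{x_i-z}\Big]\Big|\le C\delta\,\bE\Big[(1+T)^2\Big(|\Phi|+\frac{|\nabla\Phi|}m\Big)\Big]+o(1).
\end{equation}
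\end{lem}

\begin{proof}
Extend \eqref{eq:stein} complex linearly, and apply it to the traceless part $F$ of $\Phi G$. The left side is $m^2\bE[\Phi\tr(\xi G)]$. The derivative $DF$ is the compression to traceless matrices of the map $B\mapsto(\partial_B\Phi)G-\Phi\,GBG$. Its trace norm is at most
\[
|\nabla\Phi|\,\|G\|_2+|\Phi|\,\|G\|_1^2\le mT|\nabla\Phi|+m^2T^2|\Phi| .
\]
By \eqref{eq:H1}, replacing $\tau$ by $1$ therefore gives an error of the stated size after division by $m^2$. The trace of $DF$ is
\[
\sum_i\frac{\partial_i\Phi}{x_i-z}-m^2s^2\Phi-s\sum_i\partial_i\Phi+\frac\Phi m\Tr G^2 .
\]
The last two terms are bounded by $\sqrt m\,T|\nabla\Phi|+mT^2|\Phi|$. Now divide by $m^2$ and use \eqref{eq:H2}. Negligible variables contribute $o(1)$ because $T\le m$.
\end{proof}

\begin{lem}\label{lem:moments}
For every $q<\infty$, uniformly in $z=x+\ii\eta\in\cD$,
\[
\|s(z)\|_{L^q}\le C_q,\qquad\|T(z)\|_{L^q}\le C_q\log m,\qquad\bE|P(z)|^2\le\frac C{(m\eta)^2}+o(1).
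\]
\end{lem}

\begin{proof}
Fix an integer $q\ge1$, and let $M_*=\sup_{z\in\cD}\|1+|s(z)|\|_{L^{4q}}$, which is finite. Sorting the eigenvalues dyadically by their distance from $z$ gives
\[
T(x+\ii\eta)\le r^{-1}+5\sum_{j\ge0:\,2^j\eta\le r}\im s(x+\ii2^j\eta).
\]
Hence $\|1+T\|_{L^{4q}}\le CM_*\log m$. We also have
\[
\frac{|\nabla s|}m\le\frac{\im s}{m\eta}\le|s|,\qquad\frac1{m^2}\sum_i\frac{|\partial_is|}{|x_i-z|}\le\frac{\im s}{(m\eta)^2}.
\]
Apply \eqref{eq:loop} to $\Phi=P^{q-1}\bar P^q$. Here $|\Phi|\le C(1+|s|)^{4q-2}$ and $|\partial_i\Phi|\le C(1+|s|)^{4q-3}|\partial_is|$. By H\"older's inequality,
\begin{equation}\label{eq:Pmoment}
\bE|P|^{2q}\le\frac{C}{(m\eta)^2}M_*^{4q-2}+C\delta(\log m)^2M_*^{4q}+o(1).
\end{equation}
Since $(1+|s|)^2\le C(1+|P|)$ and $m\eta\ge1$, taking the supremum over $z$ gives $M_*^{4q}\le CM_*^{4q-2}+o(1)M_*^{4q}$. So $M_*$ is bounded. The last assertion is \eqref{eq:Pmoment} with $q=1$.
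\end{proof}

\subsection{The microscopic limit}

Let $\rho=\im\sigma/\pi$, define $\cP_m$ by \eqref{eq:Pm}, and set
\[
S_m(\zeta)=\frac1\rho\Big[s\Big(E_m+\frac\zeta{m\rho}\Big)-\re\sigma\Big]=\sum_i\frac1{p_i-\zeta}-\frac{\re\sigma}\rho .
\]
This is a Herglotz function, that is, a holomorphic function on $\bC^+$ with nonnegative imaginary part. By Lemma \ref{lem:moments}, $S_m(\ii\rho)$ is bounded in every $L^q$. So is $\cP_m(I)\le C_I\im S_m(\ii\rho)$, for every bounded interval $I$.

Herglotz functions with a given bound at one point form a compact set for locally uniform convergence. This convergence implies vague convergence of their representing measures. Hence every subsequence has a further subsequence along which $(S_m,\cP_m)$ converges in distribution to a pair $(S,\cP)$. Here $\cP$ is a point process, possibly with multiple points, and it is the representing measure of $S$. It remains to show that $\cP$ is the sine process.

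We extend $S$ to the lower half-plane by $S(\bar\zeta)=\overline{S(\zeta)}$. A \textit{cylinder function} is a function $\Phi=\phi(\cP(g_1),\dots,\cP(g_l))$, where $g_j\in C_c^\infty(\bR)$ and $\phi$ is smooth and bounded with bounded first derivatives. We write $\partial_p\Phi$ for its derivative with respect to a point $p$ of $\cP$. Sums over $p$ count multiplicities.

\begin{lem}\label{lem:limit}
For every nonreal $\zeta$ and every cylinder function $\Phi$,
\begin{equation}\label{eq:exact}
\bE\big[(S(\zeta)^2+\pi^2)\Phi\big]=\bE\sum_{p}\frac{\partial_p\Phi}{p-\zeta}.
\end{equation}
Almost surely, $\cP([0,R])$ and $\cP([-R,0])$ are both $R+O(R^{3/4})$ as $R\to\infty$, and
\begin{equation}\label{eq:pv}
S(\zeta)=\lim_{R\to\infty}\sum_{|p|<R}\frac1{p-\zeta}.
\end{equation}
\end{lem}

\begin{proof}
Fix $\zeta$ with $y=\im\zeta\ge\rho$. For large $m$ the point $z=E_m+\zeta/(m\rho)$ lies in $\cD$, and
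\[
P(z)=\rho^2\big(S_m(\zeta)^2+\pi^2\big)+o(1)(1+|s(z)|).
\]
Since $|S+\ii\pi|\ge\pi$ on $\bC^+$, Lemma \ref{lem:moments} and Fatou's lemma give
\begin{equation}\label{eq:Sbound}
\|S(\zeta)-\ii\pi\|_{L^2}\le C/y,
\end{equation}
with $C$ independent of $\zeta$. A Herglotz function satisfies $|S'(\zeta)|\le|S(\zeta)|/y$, so $y|S(x+\ii y)|$ is nondecreasing in $y$. Thus \eqref{eq:Sbound} holds for all $y>0$.

For a cylinder function of $\cP_m$, the quantity $|\nabla\Phi|/m$ is bounded in every $L^q$. By Lemma \ref{lem:moments}, the right side of \eqref{eq:loop} tends to zero, and the integrand on the left is uniformly integrable. This proves \eqref{eq:exact} for $y\ge\rho$. It extends to all nonreal $\zeta$ by analyticity and conjugation.

For $g\in C_c^\infty(\bR)$ and a compactly supported almost analytic extension $\tilde g$, the Helffer--Sj\"ostrand formula reads
\begin{equation}\label{eq:HS}
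g(p)=\frac1\pi\int_\bC\frac{\bar\partial\tilde g(\zeta)}{p-\zeta}\,d^2\zeta .
\end{equation}
Together with \eqref{eq:Sbound}, it gives $\|\cP(g)-\int g\|_{L^2}\le C\int|\bar\partial\tilde g|\,|y|^{-1}d^2\zeta$. Take $\tilde g=(g(x)+\ii yg'(x))\psi(y/\sqrt R)$, where $\psi\in C_c^\infty(\bR)$ equals $1$ near $0$. The bound becomes
\[
C\big(\sqrt R\,\|g''\|_{L^1}+\|g'\|_{L^1}+\|g\|_{L^1}/\sqrt R\big).
\]
Approximate $1_{[0,R]}$ from above and below by functions with transitions of width $\sqrt R$. This yields $\|\cP([0,R])-R\|_{L^2}\le C\sqrt R$ for large $R$. Chebyshev's inequality, the Borel--Cantelli lemma along $R=j^4$, and monotonicity in $R$ give the stated estimate. The negative half-line is treated in the same way.

By summation by parts, the limit in \eqref{eq:pv} exists, and it tends to $\ii\pi$ as $\zeta\to\infty$ along the positive imaginary axis. By the Herglotz representation it differs from $S$ by an affine function. That function is zero, because \eqref{eq:Sbound} implies $S(\ii2^j)\to\ii\pi$ almost surely.
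\end{proof}

\subsection{Identification of the limit}

Choose $R$ such that almost surely $\cP$ has no point at $\pm R$. This excludes only countably many values. Put $I=(-R,R)$, and let $\mathcal F_R$ be the $\sigma$-field generated by the points outside $I$ and the number $d=\cP(I)$.

\begin{lem}\label{lem:dlr}
Given $\mathcal F_R$, the points in $I$ have joint density proportional to
\begin{equation}\label{eq:ope}
\prod_{i<j}(t_i-t_j)^2\prod_{i=1}^dw_R(t_i),\qquad w_R(t)=\lim_{R'\to\infty}\prod_{R<|p|<R'}\Big(1-\frac tp\Big)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $Q=-\log w_R$. By \eqref{eq:pv},
\[
S(\zeta)=\sum_{p\in I}\frac1{p-\zeta}+\frac12Q'(\zeta),
\]
where $Q'$ is $\mathcal F_R$-measurable and holomorphic off $\bR\setminus I$. Take $f\in C_c^\infty(I)$, with an almost analytic extension $\tilde f$ compactly supported in $I\times\bR$ and satisfying $\bar\partial\tilde f=O(y^2)$. Integrate \eqref{eq:exact} against $\bar\partial\tilde f/\pi$. By \eqref{eq:Sbound} we may use Fubini's theorem, and \eqref{eq:HS} gives
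\begin{equation}\label{eq:ibplimit}
\bE\Big[\sum_{p\in I}f(p)\,\partial_p\Phi+\Phi\sum_{p,p'\in I}f[p,p']-\Phi\sum_{p\in I}f(p)Q'(p)\Big]=0,
\end{equation}
with an integrable integrand.

We may multiply $\Phi$ by a cylinder function built from test functions that are constant on $I$. Such factors are not affected by the derivatives in \eqref{eq:ibplimit}, and they generate $\mathcal F_R$ up to null sets. So \eqref{eq:ibplimit} also holds conditionally on $\mathcal F_R$. By separability in $C^1$, almost surely it holds for the conditional law simultaneously for all $f$ and all $\Phi$ built from test functions in $C_c^\infty(I)$.

Fix such a conditional law, with $d\ge1$. Let $Y$ be a unitarily invariant $d\times d$ Hermitian matrix whose eigenvalues have this law. It takes values in the convex open set $\mathcal O$ of matrices with spectrum in $I$. Equation \eqref{eq:ibplimit} says that
\begin{equation}\label{eq:ibpY}
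\bE\big[\dv F(Y)-\Tr\big(F(Y)Q'(Y)\big)\big]=0
\end{equation}
for the vector fields $F(Y)=\Phi(Y)f(Y)$. We claim that \eqref{eq:ibpY} holds for every smooth vector field with compact support in $\mathcal O$.

By averaging over $\U(d)$, we may assume that $F$ is equivariant. It is then a limit in $C^1(\overline{\mathcal O})$ of equivariant polynomial maps. By classical invariant theory, these are sums of powers of $Y$ multiplied by polynomials in the traces of powers of $Y$. Choose $g\in C_c^\infty(I)$, with $0\le g\le1$, equal to $1$ on the spectra of all matrices in the support of $F$. Choose a smooth function $\phi$ with $\phi(d)=1$ that vanishes on $(-\infty,d-1/2]$. Multiplication by $\phi(\Tr g(Y))$ leaves $F$ unchanged, and this factor vanishes unless the spectrum of $Y$ lies in the support of $g$. After this multiplication, all powers in the approximating maps can be replaced by functions in $C_c^\infty(I)$. This proves the claim.

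By \eqref{eq:ibpY}, the law of $Y$ multiplied by $e^{\Tr Q(Y)}$ has zero distributional gradient on $\mathcal O$. It is therefore a multiple of Lebesgue measure, and Weyl's integration formula gives \eqref{eq:ope}.
\end{proof}

We finish with the deterministic theorem of Kuijlaars and Mi\~na-D\'iaz \cite{KMD}. Let $\dots<p_{-1}<0\le p_0<p_1<\cdots$ be real numbers such that $p_j/j\to1$ as $j\to\pm\infty$, and such that $\lim_{R\to\infty}\sum_{0<|p_j|<R}1/p_j$ exists. Consider the orthogonal polynomial ensemble \eqref{eq:ope} on $[-R,R]$, where $d$ is the number of the $p_j$ in that interval. The theorem states that, as $R\to\infty$, its correlation kernel converges to the sine kernel uniformly on compact sets.

By Lemma \ref{lem:dlr}, $\cP$ has no multiple points. By Lemma \ref{lem:limit} and summation by parts, it almost surely satisfies the other two hypotheses. For $0\le g\in C_c(\bR)$, the conditional expectation $\bE[e^{-\cP(g)}\mid\mathcal F_R]$ is a Fredholm determinant formed from the kernel of \eqref{eq:ope}. Along a sequence of admissible $R\to\infty$, it therefore converges almost surely to the Laplace functional of the sine process at $g$. By dominated convergence, $\cP$ is the sine process. This completes the proof of Theorem \ref{thm:crit}. \qed

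\end{document}
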